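# Tail Bounds for Randomly Stopped Symmetric Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n$ be arbitrary symmetric statistics of an i.i.d. sample, and suppose that their maximum over each window $N\le n<2N$ exceeds $x$ with probability at most $\varepsilon$. For $0<r<1$ and every stopping time $\eta$ we prove that
$$
\mathbf E[\eta^r;\,X_\eta>x]\le C\,\varepsilon\log^r(e/\varepsilon)\,\mathbf E\eta^r .
$$
For $r\ge1$ the same is true if the hypothesis still holds when a few observations are fixed arbitrarily. The number needed is $\log^*N$ for $r=1$ and $\log\log N/\log\frac r{r-1}$ for $r>1$. Both numbers are exact up to an additive constant, and the factor $\log^r(e/\varepsilon)$ has the exact order.

*Key words:* Random sum, symmetric statistic, stopping time, exponential bound, Burkholder–Davis–Gundy inequality, outliers.

## 1. Introduction.

Let $(\Omega,\mathcal F,\mathbf P)$ carry a filtration $(\mathcal F_n)_{n\ge0}$ and i.i.d. observations $\xi_1,\xi_2,\dots$ with values in any measurable space. Each $\xi_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. By $\eta$ we denote a stopping time with values in $\{1,2,\dots\}$. If $r>0$ and $\mathbf E\eta^r<\infty$, we put
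$$
\mathbf P_r(B)=\mathbf E[\eta^r;B]/\mathbf E\eta^r .
$$
This law weights each experiment by the $r$-th power of its sample size.

A *symmetric statistic* is a variable $X_n=f_n(\xi_1,\dots,\xi_n)\ge0$, where $f_n$ is measurable and does not depend on the order of its arguments. No relation between different $f_n$ is assumed. The basic example is $|S_n|/\sqrt n$, where $S_n=\xi_1+\dots+\xi_n$.

An event $A=\{(\xi_i)_{i\ge1}\in B\}$ is *$N$-symmetric* if $B$ is invariant under permutations of the first $N$ coordinates. Write $\xi_I=(\xi_i)_{i\in I}$. Conditional expectations given $\xi_I$ are always defined by integrating out the other observations. The random variable
$$
\pi_{N,k}(A)=\max\{\mathbf P(A\mid\xi_I):\ I\subset\{1,\dots,N\},\ |I|\le k\}
$$
measures how well $k$ observations can predict $A$. In particular $\pi_{N,0}(A)=\mathbf P(A)$.

Let $\mathcal D=\{1,2,4,\dots\}$ and $X_N^*=\max_{N\le n<2N}X_n$. For a nondecreasing sequence $d=(d(n))$ of nonnegative integers, define the uniform tail function
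$$
R_d(x)=\sup_{N\in\mathcal D}\ \operatorname{ess\,sup}\ \pi_{N,d(N)}(\{X_N^*>x\}).
$$
It involves only non-random sample sizes. For $d\equiv0$ it is simply $R_0(x)=\sup_{N\in\mathcal D}\mathbf P(X_N^*>x)$.

**We determine when the function $R_d$ controls the tail of $X_\eta$ under $\mathbf P_r$, uniformly over all laws, all symmetric statistics and all stopping times.**

Let $\log^*n$ be the number of applications of $\log$ needed to bring $n$ down to at most $1$. Put
$$
d_r(n)=\begin{cases}0,&0<r<1,\\[2pt] \log^*n,&r=1,\\[2pt] \log\log\max(n,e)\big/\log\frac r{r-1},&r>1.\end{cases}
$$
We prove that the implication
$$
R_d(x)\le\varepsilon\quad\Longrightarrow\quad \mathbf P_r(X_\eta>x)\le C\,\varepsilon\log^r(e/\varepsilon),\qquad 0<\varepsilon\le1, \tag{1}
$$
holds with a constant depending only on $r$ and $d$ *if and only if*, for some $a\ge0$,
$$
d(n)\ge d_r(n)-a\quad\text{for all } n. \tag{2}
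$$
If (2) fails, the probability in (1) can be arbitrarily close to $1$, however small $\varepsilon$ is. Informally, $d_r(n)$ is the number of outliers that a stopping rule can plant in a sample of size $n$, as seen under $\mathbf P_r$.

For an index independent of the sample, conditioning on $\eta$ gives the bound $R_0(x)$ at once. This is the method of Theorem 1 of (Migdashiev and Ostrovsky, 2004), the starting point of the present work. For stopping times that paper uses Burkholder's inequality and assumes a tail of exponential type for $\eta$.

Much is known when the statistic has additive structure. For martingales and random walks see (Burkholder and Gundy, 1970) and (Gut, 1988). The closest results are those of (Klass, 1988, 1990): for sums of independent Banach-valued variables, the moments of $\max_{n\le\eta}\|S_n\|$ are comparable to those for an independent index with the same law. Stopped $U$-statistics are treated by martingale methods in (Chow, de la Peña and Teicher, 1993) and (de la Peña and Lai, 1997). The paper (Klass and de la Peña, 2026) discusses the open problem of Wald's equation for symmetric functions. Inequalities for general processes, as in (Barlow, Jacka and Yor, 1986), rest on estimates conditional on the whole past. Here we condition on $O(\log\log n)$ observations, and on none when $r<1$.

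We need two lemmas. The first bounds the number of small sets of coordinates that raise a conditional expectation. The use of such sets goes back to Bourgain's appendix to (Friedgut, 1999). The use of Hölder's inequality follows the level-$k$ inequalities, see (O'Donnell, 2014, §9.5). The moment computation follows the method of (Janson, Oleszkiewicz and Ruciński, 2004).

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be i.i.d., let $L\ge1$ and $0<\gamma\le1$, and let $\Phi$ be a symmetric function of the $Y_i$ with $1\le\Phi\le e^L$. Put $g(I)=\mathbf E[\Phi\mid Y_I]$. Call $I$ critical if $g(I)\ge e^\gamma g(J)$ for all $J\subsetneq I$. Then, for each fixed $I$ with $|I|=\ell\ge1$,*
$$
\mathbf E[g(I);\ I\text{ is critical}]\le3\Big(\frac{6\ell^2L}{\gamma^2n}\Big)^{\ell}\,\mathbf E\Phi .
$$

**Proof.** Let $p=\lceil2L/\gamma\rceil$ and $B=2p\ell/\gamma\le6\ell L/\gamma^2$. We show by induction on $s\le\ell$ that the expected number of critical $s$-sets is at most $B^s$. This is proved for every $n$ and every $\Phi$ with values in $[1,e^L]$, symmetric or not. The case $s=0$ is clear.

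Let $s\ge1$, let $Z$ be the number of critical $s$-sets, and put $K=\mathbf EZ$. Criticality of $I$ depends only on $Y_I$, and it implies $g(I)\ge e^\gamma\mathbf E\Phi$. The density $\Phi/\mathbf E\Phi$ is at most $e^L$. Hence Hölder's inequality for this density gives
$$
e^\gamma K\le\frac{\mathbf E[\Phi Z]}{\mathbf E\Phi}\le(e^L\,\mathbf EZ^p)^{1/p}\le e^{\gamma/2}\|Z\|_p . \tag{3}
$$

Fix a set $U$ with $|U|\le p\ell$, and group the $s$-sets $I$ according to $J=I\cap U$. Those with $J=\emptyset$ contribute at most $K$ to $\mathbf E[Z\mid Y_U]$. If $J\neq\emptyset$ and $I$ is critical, then $I\setminus J$ is critical for the function obtained from $\Phi$ by freezing $Y_J$. By induction,
$$
\mathbf E[Z\mid Y_U]\le K+\sum_{\emptyset\ne J\subset U}B^{s-|J|}\le K+(e^{\gamma/2}-1)B^s=:K' .
$$
For $t<p$, expand $Z^t$ as a sum over $t$-tuples of sets and take their union as $U$. This gives $\mathbf EZ^{t+1}\le K'\,\mathbf EZ^t$, so $\|Z\|_p\le K'$. Now (3) yields $e^{\gamma/2}K\le K'$, that is, $K\le B^s$. The induction is complete.

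For $s=\ell$ we have $K'\le e^{\gamma/2}B^\ell$, so (3) gives $\mathbf E[\Phi Z]\le3B^\ell\,\mathbf E\Phi$. By symmetry, the $\binom n\ell\ge(n/\ell)^\ell$ sets contribute equally to $\mathbf E[\Phi Z]$. $\square$

The second lemma shows where $d_r$ comes from.

**Lemma 2.** *Let $r>0$ and $a\ge0$, and let $j_0$ be sufficiently large in terms of $r$ and $a$. Suppose that $\ell\ge1$, that $j_0\le z_1\le\dots\le z_\ell$ are integers, and that*
$$
z_1+\dots+z_t\le rz_t+\log^3z_t,\qquad1\le t\le\ell .
$$
*Then $r\ge1$ and $\ell\le d_r(2^{z_\ell-1})-a$.*

**Proof.** For $r<1$ the inequality with $t=1$ is impossible.

For $r=1$ we have $z_{t-1}\le\log^3z_t$. Thus $y_t=z_t^{1/4}$ satisfies $\log y_t\ge\frac14z_{t-1}^{1/3}\ge y_{t-1}$, and
$$
\log^*2^{z_\ell-1}\ge\log^*y_\ell\ge\ell-1+\log^*j_0^{1/4}\ge\ell+a .
$$

For $r>1$ put $q=r/(r-1)$ and $s_t=z_1+\dots+z_t$. Since $\log^3z_t\le(r-1)\sqrt{s_t}$, the hypothesis gives
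$$
qs_{t-1}\le s_t(1+s_t^{-1/2}).
$$
For large $j_0$ the bracket is at most $\sqrt q$. Hence $s_t\ge j_0q^{(t-1)/2}$ and $\sum_ts_t^{-1/2}\le1$. Multiplying the inequalities, we get
$$
j_0q^{\ell-1}\le es_\ell\le e(r+1)z_\ell\le2e(r+1)\log2^{z_\ell-1}.
$$
This proves the claim once $j_0\ge2e(r+1)q^{a+1}$. $\square$

*Below, $C$ and $c$ are positive constants whose values may change from line to line. Outside the examples they depend only on $r$ and $a$.*

## 2. Main result. Upper bounds. Examples.

**Theorem 1.** *Let $r>0$, $a\ge0$, $0<\varepsilon\le1$ and $L=\log(e/\varepsilon)$. Let $A$ be an $N$-symmetric event, and let $k\ge\max(0,d_r(N)-a)$ be an integer. Then for every stopping time $\eta$*
$$
\mathbf P\big(A,\ \eta\ge N,\ \pi_{N,k}(A)\le\varepsilon\big)\le C\varepsilon\sum_{j\ge1}j^{-2}\,2^{-rj}\,\mathbf P\big(\eta\ge2^{-j}N/L\big). \tag{4}
$$

**Proof.** We halve blocks of observations repeatedly and keep only those blocks that help to predict $A$. Either at most $k$ observations remain at the end, or at some stage the blocks form a configuration that is rare given the past.

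*Step 1. Parameters.* Put
$$
\gamma_j=j^{-2},\qquad b_j=j^{-2}2^{-rj},\qquad\ell_j=2d_r(2^j)+1=O(\log j).
$$
Choose an integer $j_0\ge2$ so large that Lemma 2 applies and
$$
\sum_{j>j_0}\gamma_j\ell_j\le\log2,\qquad 6\sum_{1\le\ell\le\ell_j}(12\ell^2j^5)^\ell\le j^{-2}\,2^{\log^3j}\quad(j>j_0). \tag{5}
$$
This is possible because the last sum is $\exp O(\log^2j)$. Note also that $\sum_{j>j_0}b_j\le1/2$.

Since $\pi_{N,k}(A)\ge\mathbf P(A)$, the left side of (4) never exceeds $\varepsilon$. If $N<2^{j_0}L$, the term $j=j_0$ therefore proves (4). Otherwise define the integer $m\ge j_0$ by $2^m\le N/L<2^{m+1}$.

*Step 2. Blocks and their cost.* For $0\le j\le m+1$, the *blocks of level $j$* are the real intervals
$$
\big((t-1)2^{m-j},\ t2^{m-j}\big],\qquad t=1,2,\dots
$$
Let $\Lambda_j=(0,2^{m-j}]$ be the first of them. A block of level $m+1$ contains at most one integer, and $\Lambda_{m+1}$ contains none.

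For a set $U\subset(0,N]$ write
$$
g(U)=1+\varepsilon^{-1}\,\mathbf P(A\mid\xi_{U\cap\mathbb Z})\in[1,e^L].
$$
Let $\mathcal I$ be a family of level-$j$ blocks in $\Lambda_0\setminus\Lambda_j$. Let $g_j(\mathcal I)$ be the value of $g$ on the union of $\Lambda_j$ and the members of $\mathcal I$. Call $\mathcal I$ *critical* if $g_j(\mathcal I)\ge e^{\gamma_j}g_j(\mathcal J)$ for all $\mathcal J\subsetneq\mathcal I$.

A *fork* of $\mathcal I$ is a block each of whose halves contains a member of $\mathcal I\cup\{\Lambda_j\}$. Its *depth* is the level of its halves. The *cost* of $\mathcal I$ is the sum of the depths of its forks. There are exactly $|\mathcal I|$ forks: for any two consecutive members of $\mathcal I\cup\{\Lambda_j\}$, take the smallest block containing both.

Let $\mathcal B_j$ be the set of families with at most $\ell_j$ members and with cost greater than $rj+\log^3j$. To count them, list the members from left to right, starting from $\Lambda_j$. Given one member and the depth $z$ of the next fork, the next member lies in a specified block of level $z$. So it can be chosen in at most $2^{j-z}$ ways. There are at most $j^\ell$ sequences of $\ell$ depths. Therefore
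$$
\#\{\mathcal I\in\mathcal B_j:|\mathcal I|=\ell\}\le j^\ell\,2^{j\ell-rj-\log^3j}. \tag{6}
$$

*Step 3. Costly critical families are rare.* For $j_0<j\le m+1$ put
$$
W_j=2\sum_{\mathcal I\in\mathcal B_j}g_j(\mathcal I)\,\mathbf 1\{\mathcal I\text{ is critical}\}.
$$
Write $\mathcal G_j=\mathcal F_{\lfloor2^{m-j}\rfloor}$ for $j_0\le j\le m+1$.

Consider the level-$j$ blocks that lie in $(0,N]\setminus\Lambda_j$ and contain an integer. Only these can belong to a critical family. Their number $n$ is at least $L2^{j-1}$. Indeed, $n\ge L2^j-2$ for $j\le m$, and $n=N$ for $j=m+1$.

The groups of observations in these blocks are i.i.d. and independent of $\mathcal G_j$. Freeze the observations in $\Lambda_j$, and let $\Phi$ be the value of $g$ on the union of $\Lambda_j$ and all these blocks. It is a symmetric function of the groups, because $A$ is $N$-symmetric. For $|\mathcal I|=\ell$, Lemma 1 gives
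$$
\mathbf E\big[g_j(\mathcal I)\mathbf 1\{\mathcal I\text{ is critical}\}\mid\mathcal G_j\big]\le3(12\ell^2j^42^{-j})^\ell\,g(\Lambda_j).
$$
Together with (5) and (6), this yields
$$
\mathbf E[W_j\mid\mathcal G_j]\le b_j\,g(\Lambda_j). \tag{7}
$$

*Step 4. A pathwise inequality.* For $j_0\le i\le m+1$ define
$$
H_i=\{\eta\ge2^{m-i}\}\cap\{g(I)\le2\text{ for all }I\subset\Lambda_i\cap\mathbb Z\text{ with }|I|\le k\}.
$$
We have $H_i\in\mathcal G_i$, because $\eta$ is a stopping time. Also $H_i\subset H_j$ for $j>i$. We claim that
$$
g(\Lambda_i)\le4+\sum_{j=i+1}^{m+1}W_j\quad\text{on }H_i. \tag{8}
$$

Start with $\mathcal I_i=\emptyset$. Given $\mathcal I_{j-1}$, let $\mathcal C_j$ consist of the halves of its members and the right half of $\Lambda_{j-1}$. Then $g_j(\mathcal C_j)=g_{j-1}(\mathcal I_{j-1})$. Choose $\mathcal I_j\subset\mathcal C_j$ to maximize $e^{-\gamma_j|\mathcal I|}g_j(\mathcal I)$. This family is critical, and
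$$
g_j(\mathcal I_j)\ge e^{-\gamma_j|\mathcal C_j|}g_{j-1}(\mathcal I_{j-1}). \tag{9}
$$
Say that stage $j$ *fails* if the cost of $\mathcal I_j$ exceeds $rj+\log^3j$. The procedure ends at the first failure, or else after stage $m+1$.

Suppose that no stage up to and including $j$ has failed. The forks of $\mathcal I_j$ have depths in $(i,j]$. The retained unions decrease from stage to stage. So for $i<z\le j$, each fork of $\mathcal I_j$ of depth at most $z$ is a fork of $\mathcal I_z$, and the sum of these depths is at most $rz+\log^3z$. Lemma 2 gives
$$
|\mathcal I_j|\le\max(0,\ d_r(2^{j-1})-a). \tag{10}
$$

It follows that $|\mathcal C_j|\le\ell_j$ at every stage performed, including a failing one. By (5) and (9), $g(\Lambda_i)\le2g_j(\mathcal I_j)$ at every such stage.

If stage $j$ fails, then $\mathcal I_j\in\mathcal B_j$, and so $g(\Lambda_i)\le W_j$. If no stage fails, then by (10) and $2^m\le N$ the family $\mathcal I_{m+1}$ covers at most $k$ integers, all in $\Lambda_i$. On $H_i$ this gives $g(\Lambda_i)\le4$. Thus (8) holds.

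*Step 5. Conclusion.* Put $u_i=\mathbf E[g(\Lambda_i);H_i]<\infty$ and $p_i=\mathbf P(\eta\ge2^{m-i})$. Let $\Sigma=\sum_{j=j_0+1}^{m+1}b_ju_j$. By (7) and (8),
$$
u_i\le4p_i+\sum_{j=i+1}^{m+1}\mathbf E[W_j;H_j]\le4p_i+\Sigma .
$$
Multiply by $b_i$ and sum over $i>j_0$. We get $\Sigma\le4\sum b_ip_i+\Sigma/2$, whence
$$
u_{j_0}\le4p_{j_0}+8\sum_{j=j_0+1}^{m+1}b_jp_j .
$$
The event in (4) is contained in $A\cap H_{j_0}$, and conditioning on $\mathcal G_{j_0}$ gives $\mathbf P(A\cap H_{j_0})\le\varepsilon u_{j_0}$. Finally, $p_j\le\mathbf P(\eta\ge2^{-j-1}N/L)$. This proves (4). $\square$

**Theorem 2.** *Let $r>0$, and let $d$ satisfy (2). Let $A_N$ be an $N$-symmetric event for each $N\in\mathcal D$. Then for every stopping time $\eta$ and $0<\varepsilon\le1$*
$$
\sum_{N\in\mathcal D}N^r\,\mathbf P\big(A_N,\ \eta\ge N,\ \pi_{N,d(N)}(A_N)\le\varepsilon\big)\le C\varepsilon\log^r(e/\varepsilon)\,\mathbf E\eta^r . \tag{11}
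$$
*In particular, (1) holds for all symmetric statistics and all stopping times with $\mathbf E\eta^r<\infty$.*

**Proof.** Summing a geometric series gives
$$
\sum_{N\in\mathcal D}N^r\,\mathbf P(2^jL\eta\ge N)\le C\,2^{rj}L^r\,\mathbf E\eta^r .
$$
So (11) follows from (4) and $\sum j^{-2}<\infty$. For (1), take $A_N=\{X_N^*>x\}$. This event is $N$-symmetric, and
$$
\eta^r\mathbf 1\{X_\eta>x\}\le2^r\sum_{N\in\mathcal D}N^r\,\mathbf 1_{A_N}\mathbf 1\{\eta\ge N\}.\qquad\square
$$

For $r<1$ we also obtain an exponential bound on the preference that a stopping rule can give to an unordered sample.

**Corollary.** *Let $0<r<1$ and $\mathbf E\eta^r<\infty$. Let $h_N$ be the conditional probability of $\{\eta\ge N\}$ given the $\sigma$-field of $N$-symmetric events. Then for $x>0$*
$$
\mathbf P\big(h_N>xN^{-r}\,\mathbf E\eta^r\big)\le\exp(1-cx^{1/r}).
$$

**Proof.** Let $A$ be the event on the left, and suppose that $\varepsilon=\mathbf P(A)>0$. By (4) with $k=0$ and Markov's inequality,
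$$
\varepsilon xN^{-r}\mathbf E\eta^r\le\mathbf P(A,\ \eta\ge N)\le C\varepsilon\log^r(e/\varepsilon)N^{-r}\mathbf E\eta^r .
$$
It remains to solve for $\varepsilon$. $\square$

*Example 1. Random sums.* Let the $\xi_i$ be real, and suppose that for some $M>0$
$$
Q(x):=\sup_{N\in\mathcal D}\mathbf P\Big(\max_{n<2N}|S_n|>x\sqrt N\Big)\le C_1e^{-c_1x^M},\qquad x>0.
$$
Then for every $r>0$, uniformly over all stopping times with $\mathbf E\eta^r<\infty$,
$$
\mathbf P_r(|S_\eta|>x\sqrt\eta)\le Ce^{-cx^M},\qquad x\ge1 .
$$
Thus the exponent $M$ is preserved.

To see this, take $d(n)=\lceil d_r(n)\rceil+1$ and $A_N=\{\max_{N\le n<2N}|S_n|>x\sqrt N\}$. Put $y_N=x\sqrt N/(2d(N))\ge cxN^{1/3}$. If $\max_{i\le N}|\xi_i|\le y_N$, then $\pi_{N,d(N)}(A_N)\le Q(x/2)$, and (11) covers this part. The complementary events contribute at most
$$
2^r\sum_{N\in\mathcal D}N^{r+1}Q(y_N)\le Ce^{-cx^M}
$$
to $\mathbf E[\eta^r;|S_\eta|>x\sqrt\eta]$. This suffices because $\mathbf E\eta^r\ge1$.

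*Example 2. Convex functionals.* Let $D_n\ge0$ be a fixed measurable convex functional of the empirical measure, such as the squared Wasserstein distance $W_2^2$ to the true law. Suppose that $\|D_n\|_p\le n^{-\beta}$ for some $p\ge1$ and $\beta\ge0$.

An empirical measure is the average of its leave-one-out versions, so $(D_n)$ is a reverse submartingale. For $X_n=n^\beta D_n$, Doob's inequality gives $R_0(x)\le(2^\beta/x)^p$. Hence for $0<r<1$
$$
\mathbf P_r(\eta^\beta D_\eta>x)\le Cx^{-p}\log^rx,\qquad x\ge2 .
$$

*Example 3. Weakly stable statistics.* Suppose that changing one observation changes $X_n$ by at most $b/\log\log(n+16)$. This is far weaker than the condition $O(n^{-1/2})$ in the method of bounded differences. For any $r>0$ take $d(n)=\lceil d_r(n)\rceil$. Replacing $d(N)$ fixed observations by fresh ones changes $X_N^*$ by at most $Cb$. So $R_d(x)\le R_0(x-Cb)$, and (1) applies for every $r$ with only an unconditional tail bound as input.

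## 3. Lower bounds.

We now show that condition (2) is necessary and that the logarithmic factor is needed. In both theorems the $\xi_i$ are uniform on $[0,1]$.

**Theorem 3.** *Let $r\ge1$, let $d$ be nondecreasing with $\sup_n(d_r(n)-d(n))=\infty$, and let $0<\varepsilon<1$. There are symmetric statistics $X_n\in\{0,1\}$ and a bounded stopping time $\eta$ such that*
$$
R_d(0)\le\varepsilon,\qquad\mathbf P_r(X_\eta=1)\ge1-\varepsilon .
$$

**Proof.** The differences $d_r(2n)-d_r(n)$ are bounded and $d$ is nondecreasing. So we can choose $N\in\mathcal D$ with $d_r(N)-d(N)$ as large as we wish. Put $\ell=d(N)+1$.

Let $X_n=1$ if $n\in\mathcal D$, $n\le N$, and at least $\ell$ of $\xi_1,\dots,\xi_n$ are at most $\varepsilon/n$. Otherwise let $X_n=0$. For $n\le N$, after $d(n)$ observations are fixed, the event $X_n=1$ still requires another observation in $[0,\varepsilon/n]$. Hence $R_d(0)\le\varepsilon$.

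It suffices to build a rule ending in success or failure, such that success implies $X_\eta=1$ and
$$
\mathbf E[\eta^r;\text{failure}]\le\varepsilon\,\mathbf E[\eta^r;\text{success}]. \tag{12}
$$

*The case $r>1$.* Put $q=r/(r-1)$, $b=\lceil\log_2(4/\varepsilon)\rceil$ and $B=r+2b+1$. The integers $z_t=\lfloor Bq^t\rfloor-2b$ are positive and strictly increasing. Since $q+\dots+q^t=r(q^t-1)$,
$$
rz_t-(z_1+\dots+z_t)\ge rB-r(2b+1)+2bt\ge2bt .
$$
Choose $N$ so that $q^{d_r(N)-\ell}\ge B$. Then $z_\ell<\log_2N$, so the numbers $n_t=N2^{-z_t}$, $1\le t\le\ell$, are even integers.

At the times $n_\ell<\dots<n_1$, check whether some $\xi_i$ with $n_t/2<i\le n_t$ is at most $\varepsilon/N$. Stop with failure at the first negative answer. If all answers are positive, stop at $N$ with success.

The checks are independent. Check $t$ is passed with probability
$$
\theta_t=1-(1-\varepsilon/N)^{n_t/2}\ge\varepsilon2^{-z_t}/4\ge2^{-z_t-b}.
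$$
Therefore
$$
\frac{n_t^r\,\mathbf P(\eta=n_t)}{N^r\,\mathbf P(\eta=N)}\le\frac{2^{-rz_t}}{\theta_1\cdots\theta_t}\le2^{-bt}\le(\varepsilon/4)^t .
$$
Summing over $t$ proves (12).

*The case $r=1$.* Here the final time must be adapted to the sizes of the outliers. Put $K=\lceil16/\varepsilon^2\rceil$, $v_0=0$ and $v_t=v_{t-1}+K2^{v_{t-1}}$.

For $t,k\ge0$ we define a rule $\mathcal S(t,k)$. It starts at time $2^k$, uses only later observations, and stops at a time $\eta\in\mathcal D$ with $\eta\le2^{k+v_t}$. On success it has seen at least $t$ observations in $[0,\varepsilon/\eta]$.

The rule $\mathcal S(0,k)$ stops at once with success. For $t\ge1$, the rule $\mathcal S(t,k)$ first observes $V=\min\{\xi_i:2^k<i\le2^{k+1}\}$. Suppose that
$$
\varepsilon2^{-k-u-1}<V\le\varepsilon2^{-k-u} \tag{13}
$$
for an integer $u\in(v_{t-1},v_t]$. Then the rule waits until time $2^{k+u-v_{t-1}}$ and runs $\mathcal S(t-1,k+u-v_{t-1})$. In this case $\eta\le2^{k+u}$, so $V\le\varepsilon/\eta$ as required. If there is no such $u$, it stops with failure at time $2^{k+1}$.

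With $y=\varepsilon2^{-k-u}$, the probability of (13) is
$$
(1-y/2)^{2^k}-(1-y)^{2^k}\ge2^{k-1}y(1-2^ky)\ge\varepsilon2^{-u}/4 .
$$
Let $G_t$ be the infimum over $k$ of $2^{-k}\mathbf E[\eta;\text{success}]$ for $\mathcal S(t,k)$. Then $G_0=1$ and
$$
G_t\ge(v_t-v_{t-1})\,\frac\varepsilon4\,2^{-v_{t-1}}G_{t-1}\ge\frac4\varepsilon\,G_{t-1}.
$$
Let $\delta_t$ be the supremum over $k$ of $\mathbf E[\eta;\text{failure}]/\mathbf E[\eta;\text{success}]$. Immediate failure contributes at most $2^{k+1}$ to the numerator. Hence $\delta_t\le\delta_{t-1}+2/G_t$. Since $\delta_0=0$, we get $\delta_\ell\le2\sum_{t\ge1}(\varepsilon/4)^t\le\varepsilon$. So $\mathcal S(\ell,0)$ satisfies (12).

It remains to ensure that $2^{v_\ell}\le N$. The numbers $y_t=v_t+K+1$ satisfy
$$
y_t\le2(K+1)e^{v_{t-1}}\le e^{y_{t-1}}.
$$
Thus $\log^*2^{v_\ell}\le\ell+1+\log^*(K+1)$. This is less than $\log^*N$ when $d_1(N)-d(N)$ is large enough. $\square$

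**Theorem 4.** *Let $r>0$, $d(n)=o(n)$ and $0<\varepsilon<1$. The supremum of $\mathbf P_r(X_\eta>0)$, over symmetric statistics with $R_d(0)\le\varepsilon$ and bounded stopping times, is at least*
$$
\varepsilon\log^r(1/\varepsilon)/\Gamma(r+1).
$$

**Proof.** For large $N\in\mathcal D$ define $\theta$ by $(1-\theta)^{N-d(N)}=\varepsilon$. Let $X_N=\mathbf 1\{\min_{i\le N}\xi_i>\theta\}$, and let $X_n=0$ for $n\ne N$. Then $R_d(0)\le\varepsilon$.

Take $\eta=\min(\tau,N)$, where $\tau=\min\{i:\xi_i\le\theta\}$. We have
$$
\mathbf P_r(X_\eta>0)\ge N^r(1-\theta)^N/\mathbf E\tau^r .
$$
As $N\to\infty$, we have $N\theta\to\log(1/\varepsilon)$, $(1-\theta)^N\to\varepsilon$ and $\theta^r\mathbf E\tau^r\to\Gamma(r+1)$. $\square$

The other features of (1) are needed too, already for $r<1$.

- *The weight.* For Rademacher sums and $X_n=|S_n|/\sqrt n$ we have $R_0(x)\to0$. Yet $\tau=\min\{n:X_n>x\}$ is finite by the law of the iterated logarithm, so $\mathbf P(X_\tau>x)=1$.
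- *The stopping property.* In the same example let $\eta=\tau$ if $\tau\le N$, and $\eta=1$ otherwise. Then $\mathbf P_r(X_\eta>x)\to1$ as $N\to\infty$.
- *Symmetry.* For uniform observations take $X_n=\mathbf 1\{\xi_1\le\varepsilon\}$. Stop at a large time $N$ if $X_1=1$, and at time $1$ otherwise.
- *The window.* For uniform observations let $X_n$ indicate that the fractional part of $S_n$ is at most $\varepsilon$. These are independent Bernoulli variables with mean $\varepsilon$. The first $n$ with $X_n=1$ has moments of all orders.

## 4. Moment bounds for stopping times.

We finish with inequalities of Burkholder–Davis–Gundy type under the original measure $\mathbf P$. The classical ones concern the choice $r=p/2$ and $n^rX_n=|S_n|^p$.

**Theorem 5.** *Let $r>0$, let $d$ satisfy (2), and let $X_n\ge0$ be symmetric statistics.*

*(a) If $R$ is measurable and $R_d\le R\le1$, then for every stopping time*
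$$
\mathbf E\max_{n\le\eta}n^rX_n\le C\,\mathbf E\eta^r\int_0^\infty R(x)\log^r\frac e{R(x)}\,dx , \tag{14}
$$
*where the integrand is $0$ when $R(x)=0$.*

*(b) There is $\varepsilon_0=\varepsilon_0(r,a)>0$ with the following property. If $\delta>0$ and $\pi_{N,d(N)}(\{X_N\le\delta\})\le\varepsilon_0$ a.s. for all $N\in\mathcal D$, then for every stopping time*
$$
\mathbf E\max_{n\le\eta}n^rX_n\ge2^{-r-1}\delta\,\mathbf E\eta^r .
$$

**Proof.** By monotone convergence we may assume that $\eta$ is bounded. For (a), write
$$
\mathbf E\max_{n\le\eta}n^rX_n\le2^r\int_0^\infty\sum_{N\in\mathcal D}N^r\,\mathbf P(X_N^*>x,\ \eta\ge N)\,dx,
$$
and apply (11) with $\varepsilon=R(x)$.

For (b), let $\nu$ be the largest element of $\mathcal D$ not exceeding $\eta$. Apply (11) to $A_N=\{X_N\le\delta\}$. For small $\varepsilon_0$ it gives
$$
\mathbf E[\eta^r;X_\nu\le\delta]\le2^rC\varepsilon_0\log^r(e/\varepsilon_0)\,\mathbf E\eta^r\le\tfrac12\,\mathbf E\eta^r .
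$$
On the event $\{X_\nu>\delta\}$ the maximum is at least $\delta(\eta/2)^r$. The bound follows. $\square$

Condition (2) is also necessary for (14) to hold with a uniform constant. To see this, apply Theorem 3 with $R=\varepsilon\mathbf 1_{[0,1)}$ and let $\varepsilon\to0$.

As an application, let $\hat\theta_n$ be any symmetric estimator of a parameter $\theta$. Suppose that for some $p>1$
$$
\Big\|\max_{N\le n<2N}\sqrt n\,|\hat\theta_n-\theta|\Big\|_p\le K\quad\text{for all }N\in\mathcal D .
$$
Take $r=1/2$ and $R(x)=\min(1,(K/x)^p)$ in (14). Then for every stopping time
$$
\mathbf E\max_{n\le\eta}n|\hat\theta_n-\theta|\le C_pK\,\mathbf E\sqrt\eta .
$$
So every such estimator obeys an inequality of the same form as the classical one for the sample mean.

## References

Barlow M.T., Jacka S.D., Yor M., 1986. Inequalities for a pair of processes stopped at a random time. Proc. London Math. Soc. (3), v. 52, 142–172.

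Burkholder D.L., Gundy R.F., 1970. Extrapolation and interpolation of quasi-linear operators on martingales. Acta Math., v. 124, 249–304.

Chow Y.S., de la Peña V.H., Teicher H., 1993. Wald's equation for a class of denormalized $U$-statistics. Ann. Probab., v. 21, 1151–1158.

de la Peña V.H., Lai T.L., 1997. Moments of randomly stopped $U$-statistics. Ann. Probab., v. 25, 2055–2081.

Friedgut E., 1999. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. J. Amer. Math. Soc., v. 12, 1017–1054.

Gut A., 1988. Stopped Random Walks. Springer, New York.

Janson S., Oleszkiewicz K., Ruciński A., 2004. Upper tails for subgraph counts in random graphs. Israel J. Math., v. 142, 61–92.

Klass M.J., 1988. A best possible improvement of Wald's equation. Ann. Probab., v. 16, 840–853.

Klass M.J., 1990. Uniform lower bounds for randomly stopped Banach space-valued random sums. Ann. Probab., v. 18, 790–809.

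Klass M.J., de la Peña V.H., 2026. Beyond Wald's equation and the optional sampling theorem. arXiv:2601.17175.

Migdashiev B.M., Ostrovsky E.I., 2004. Exponential bounds for random sums. Preprint, arXiv, November 2004.

O'Donnell R., 2014. Analysis of Boolean Functions. Cambridge University Press.
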